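\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Frame Quantization of Residual Networks\\ with a Number of Bits Independent of Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to logarithmic factors, how many bits are needed to store a residual network with a given error on all inputs. Consider networks on $\R^k$ with $n$ residual blocks, in each of which the two weight matrices have spectral norms with product at most $1/n$. In high dimension, the answer for error $\varepsilon$ is $k^2\min\{n,\varepsilon^{-2}\}$. Thus the total storage stops growing with the depth, and the optimal error at one bit per weight is of order $n^{-1/2}$. The upper bound is attained by a data-free algorithm, which also makes the inference time independent of depth. When the skip connections are identities, the quantized network can be run in the coordinates of a tight frame with all weights equal to $\pm c$.
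\end{abstract}

\noindent\textbf{Keywords:} Neural Network Quantization, Post-Training Quantization, Residual Networks, Finite Frames, Metric Entropy

\section{Introduction}

A quantizer replaces an object described by real numbers with a finite string of bits. Its quality is measured by the error it guarantees for a given length of the string. For frame expansions of vectors, this trade-off has been studied in detail \cite{BPY,CG}.

Much less is known when the object is a trained neural network. \textit{Post-training quantization} (PTQ) compresses such a network without retraining it; see \cite{survey}. The guarantees in \cite{LS,ZZS,MS} refer to calibration data or to a model for the inputs. Czaja and Na \cite{CN} used $\Sigma\Delta$ quantization of frame expansions to obtain a method that needs no data, has an error bound on every input, applies to residual networks, and allows one-bit coefficients. They asked what can be gained from other frames and other quantization rules, and whether frame quantization can reduce inference time.

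Behind these questions lies a basic one: what is the best that any data-free method can do? We answer it for residual networks, up to logarithmic factors. If the $k\times k$ weight matrices of $n$ residual blocks have norm at most $\lambda$, the estimate of \cite{CN} contains a factor of order $(1+\lambda^2)^n$. This factor stays bounded with depth exactly when $\lambda^2=O(1/n)$. Let $B(n,k,\varepsilon)$ be the least number of bits that describes every network with $\lambda^2=1/n$ to within $\varepsilon$ on the unit ball. We prove that
\begin{equation}\label{eq:intro}
c\,k^2\,n\log\Big(1+\frac{1}{n\varepsilon^2}\Big)\le B(n,k,\varepsilon)\le C\,k^2\min\{n,\varepsilon^{-2}\}\log^4\frac{k}{\varepsilon},
\end{equation}
where the lower bound assumes that $\min\{n,\varepsilon^{-2}\}$ is at most polynomial in $k$. A method that quantizes each weight stores at least $2nk^2$ bits, whereas the right side of \eqref{eq:intro} is bounded in $n$. The paper has three main results.

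\begin{enumerate}
\item Section \ref{sec:alg} gives a data-free algorithm that keeps about $k/\varepsilon^2$ neurons, whatever the depth and the hidden widths, and stores them by one-bit frame coefficients. Its error estimate, Theorem \ref{thm:main}, applies to arbitrary residual networks. It depends polynomially on the sum of the block norms and on the Lipschitz constants of subnetworks, and involves no product of norms over the layers.
\item For identity skip connections, Theorem \ref{thm:onebit} gives a network of the same size up to logarithms in which every weight is $\pm c$. A frame is used only at the input and at the output.
\item Section \ref{sec:lower} proves the lower bound in \eqref{eq:intro}. It holds for all encoders and decoders, including those that use data or retraining.
\end{enumerate}

The closest earlier results are the following. Covering numbers of deep networks are estimated in \cite{BFT,OB}, with bounds that grow with depth. Marion \cite{Marion} obtains depth-independent generalization bounds for residual networks whose weights vary slowly from one layer to the next. We assume no relation between different layers. Sampling neurons goes back to Maurey and Barron \cite{Barron}. It is applied to residual networks in \cite{EMW}, for mean-square error under path-type norms, and Campbell \cite{Campbell} uses a similar sampling for linear flows. Chizat \cite{Chizat} identifies the total number of neurons as the effective width of a randomly initialized residual network. Our contribution is the nearly sharp rate in both $k$ and $\varepsilon$, for every network and simultaneously for all inputs. The tools we borrow are credited where they are used.

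\section{Preliminaries}

We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix. Logarithms are natural unless a base is shown. The letters $c,C$ denote positive absolute constants that may change from line to line. The activation is $\sigma(s)=\max\{s,0\}$, applied to each coordinate.

A \textit{block} on $\R^k$ is a map $z\mapsto z+f_i(z)$, where
\[
f_i(z)=W_{i,2}\,\sigma(W_{i,1}z),\qquad W_{i,1}\in\R^{m_i\times k},\quad W_{i,2}\in\R^{k\times m_i}.
\]
The hidden widths $m_i$ are arbitrary. A \textit{neuron} is a pair $(p,q)$ formed by a row of $W_{i,1}$ and the corresponding column of $W_{i,2}$. Thus $f_i(z)=\sum q\,\sigma(\ip pz)$, summed over the neurons of the block.

A \textit{residual network} is a composition
\[
g=h_n\circ\cdots\circ h_1,\qquad h_i(z)=\rho(z+f_i(z))\ \ (i<n),\qquad h_n(z)=z+f_n(z).
\]
Here $\rho$ is either $\sigma$, as in \cite{CN}, or the identity, as in \cite{He}. We put $D=\rho(\R^k)$, so that $\rho(z)=z$ on $D$. All these maps are positively homogeneous. Biases in the hidden layers can be included by appending a constant coordinate to $z$, so we omit them.

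We say that block $i$ has \textit{size} $\gamma_i$ if
\begin{equation}\label{eq:size}
\|W_{i,1}\|^2\le\gamma_i,\qquad \|W_{i,2}\|^2\le\gamma_i .
\end{equation}
In other words, $\gamma_i$ is an upper frame bound both for the vectors $p$ and for the vectors $q$. After rescaling the two matrices, one may take $\gamma_i=\|W_{i,1}\|\|W_{i,2}\|$. The map $f_i$ is $\gamma_i$-Lipschitz and $f_i(0)=0$.

Let $\mathcal R_{n,k}$ be the class of networks with $n$ blocks, $m_i=k$ and $\gamma_i=1/n$. We define $B(n,k,\varepsilon)$ as the least $B$ for which there are $2^B$ functions such that each $g\in\mathcal R_{n,k}$ is within $\varepsilon$ of one of them, uniformly on the unit ball.

To \textit{split} a list of blocks \textit{at level} $\tau$, repeatedly remove the longest initial run of total size at most $\tau$, or the first block alone if its size exceeds $\tau$. Two consecutive runs have total size greater than $\tau$. Hence the number of runs is at most $1+2\tau^{-1}\sum_i\gamma_i$.

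We use the following standard facts, in which the $\chi_j$ are independent uniform signs.

\begin{itemize}
\item[(F1)] \cite[Theorem 4.12]{LT} If $\phi$ is $a$-Lipschitz, $\phi(0)=0$ and $T\subset\R^N$ is bounded, then $\E\sup_{t\in T}|\sum_j\chi_j\phi(t_j)|\le2a\,\E\sup_{t\in T}|\sum_j\chi_jt_j|$.
\item[(F2)] \cite[Lemma 6.3]{LT} For independent bounded random functions $Y_j$ on a set $T$, we have $\E\sup_T|\sum_j(Y_j-\E Y_j)|^2\le4\,\E\sup_T|\sum_j\chi_jY_j|^2$.
\item[(F3)] \cite{Tropp} If $u_j\in\R^k$ are independent, $\|u_j\|\le1$ and $\|\sum_j\E u_ju_j^T\|\le\mu$, then $\|\sum_ju_ju_j^T\|\le6\mu$ with probability at least $1-k2^{-6\mu}$.
\item[(F4)] \cite{Ball} If $\theta$ is uniform on the unit sphere of $\R^k$ and $\|u\|\le1$, then $\mathbb P(|\ip\theta u|>s)\le2e^{-ks^2/2}$.
\item[(F5)] \cite[Theorem 4.4.5]{V} A $d\times d$ matrix with independent centered entries in $[-1,1]$ has norm at most $C_1\sqrt d$ with probability at least $1-2e^{-d}$, where $C_1$ is an absolute constant.
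\end{itemize}

\section{Frame Sampling}

We first write a sum of maps $f_i$ as the mean of a single random neuron.

\begin{lemma}\label{lem:neuron}
Let $G$ be a set of blocks, and let $t>0$ satisfy $t\ge\sum_{i\in G}\gamma_i$. For each nonzero neuron $(p,q)$ of these blocks, put $\beta=\|p\|^2+\|q\|^2$ and let $(u,v)=(p,q)/\sqrt\beta$ with probability $\beta/(2kt)$. With the remaining probability let $(u,v)=(0,0)$. Then $\|u\|,\|v\|\le1$ and
\begin{equation}\label{eq:neuron}
\sum_{i\in G}f_i(z)=2kt\,\E\big[v\,\sigma(\ip uz)\big],\qquad \|\E uu^T\|\le\frac1{2k},\qquad \|\E vv^T\|\le\frac1{2k}.
\end{equation}
\end{lemma}

\begin{proof}
The weight matrices have rank at most $k$. By \eqref{eq:size}, the numbers $\beta$ of block $i$ therefore sum to at most $2k\gamma_i$, so the law is well defined. The identity follows from the homogeneity of $\sigma$. Finally, $\E uu^T=(2kt)^{-1}\sum_{i\in G}W_{i,1}^TW_{i,1}$, and similarly for $v$.
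\end{proof}

Rudelson \cite{Rudelson} showed that a random sample of $O(k\log k)$ vectors from a tight frame is nearly tight. We need a version that allows the nonlinearity $\sigma$ and does not depend on the dimension of the ambient space. Related nonlinear sampling results appear in \cite{JLLS}. Our proof uses the perceptron construction of covers \cite{Zhang}, with one potential shared by all scales, in the spirit of Talagrand's ellipsoid theorem \cite{Talagrand}. A descent argument was recently used for restricted isometries in \cite{BIK}.

Let $a_j,b_j$, $1\le j\le N$, be vectors in the unit ball of a Euclidean space, and let $T$ be a subset of this ball. Put
\[
X_j(x)=\ip{b_j}x+\sigma(\ip{a_j}x),\qquad L=\log(2N).
\]

\begin{lemma}\label{lem:signs}
With $M=\sup_{x\in T}\sum_jX_j(x)^2$, we have
\[
\E\sup_{x\in T}\Big|\sum_j\chi_jX_j(x)^2\Big|^2\le C(1+ML).
\]
\end{lemma}

\begin{proof}
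Let $\theta_l=2^{-l}$ for $0\le l\le l_*=\lceil\frac12\log_2N\rceil$. Fix $x\in T$. Start from $x'=0$ and run stages $l=0,\dots,l_*$. During stage $l$, as long as some $w\in\{\pm a_j,\pm b_j\}$ satisfies $\ip w{x-x'}>\theta_l/8$, replace $x'$ by $x'+\theta_lw/8$. Each such step lowers $\|x-x'\|^2$ by at least $\theta_l^2/64$. If $s_l$ is the number of steps in stage $l$, it follows that $\sum_ls_l\theta_l^2\le64$. The vector $x_l$ reached at the end of stage $l$ satisfies
\[
|X_j(x)-X_j(x_l)|\le\theta_l/4\qquad\text{for all }j.
\]

Let $I_l$ be the set of $j$ for which $l$ is the first index with $|X_j(x_l)|\ge\theta_l$. For $j\in I_l$ we have $\frac34\theta_l\le|X_j(x)|\le3\theta_l$. The sets $I_l$ are disjoint, so
\begin{equation}\label{eq:mass}
\sum_l\theta_l^2|I_l|\le2M .
\end{equation}
The indices outside all $I_l$ satisfy $|X_j(x)|\le\frac54\theta_{l_*}$. They contribute at most $2$ to $\sum_jX_j(x)^2$.

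Record stages $0,\dots,l$ as a word $\omega_l$ in an alphabet of $4N+1$ letters: one letter for each possible $w$, and one to mark the end of a stage. The word determines $l$ and $I_l$. Its length is $|\omega_l|=\sum_{l'\le l}(s_{l'}+1)$, and hence
\begin{equation}\label{eq:length}
\sum_l\theta_l^2|\omega_l|\le\frac43\sum_l\theta_l^2(s_l+1)\le88 .
\end{equation}

Now let $\omega$ be any word that arises in this way, and let $l$ and $I$ be the stage and the set that it determines. Define
\[
Y_\omega=\sup_{\|y\|\le1}\Big|\sum_{j\in I}\chi_j\min\{X_j(y)^2,9\theta_l^2\}\Big| .
\]
The function $s\mapsto\min\{s^2,9\theta_l^2\}$ is $6\theta_l$-Lipschitz. Applying (F1) to it and then to $\sigma$ gives
\[
\E Y_\omega\le12\theta_l\Big(\E\Big\|\sum_{j\in I}\chi_jb_j\Big\|+2\,\E\Big\|\sum_{j\in I}\chi_ja_j\Big\|\Big)\le36\,\theta_l\sqrt{|I|}.
\]
Changing one sign changes $Y_\omega$ by at most $18\theta_l^2$. By the bounded differences inequality, for $s\ge0$ the bound
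\[
Y_\omega\le\theta_l\sqrt{|I|}\,\Big(36+13\,\theta_l\sqrt{|\omega|\log(8N+2)+s}\Big)
\]
fails with probability at most $(8N+2)^{-|\omega|}e^{-s}$. The sum of these probabilities over all nonempty words is at most $e^{-s}$. When the bound holds for all words, \eqref{eq:mass}, \eqref{eq:length} and the Cauchy--Schwarz inequality give, for every $x\in T$,
\[
\Big|\sum_j\chi_jX_j(x)^2\Big|\le2+\sum_lY_{\omega_l}\le2+C\sqrt{M(L+s)} .
\]
Integrating this tail bound proves the lemma.
\end{proof}

\begin{theorem}\label{thm:sampling}
Suppose that the pairs $(a_j,b_j)$ are random and independent, that $T$ is deterministic, and that $\sum_j\E X_j(x)^2\le\mu$ on $T$. Then
\[
\Delta=\sup_{x\in T}\Big|\sum_j\big(X_j(x)^2-\E X_j(x)^2\big)\Big|\qquad\text{satisfies}\qquad\E\Delta^2\le C(\mu L+L^2).
\]
\end{theorem}

\begin{proof}
We have $M\le\mu+\Delta$. By (F2) and Lemma \ref{lem:signs}, $\E\Delta^2\le C\big(1+\mu L+L(\E\Delta^2)^{1/2}\big)$. Solving this quadratic inequality gives the result.
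\end{proof}

\section{Frame Quantization for Residual Networks}\label{sec:alg}

The algorithm merges consecutive blocks, samples their neurons, and quantizes the sample. For the last step we use the tight frame $\{2^{-l}e_j:1\le l\le r,\ 1\le j\le k\}$, where $e_1,\dots,e_k$ is the standard basis. Every number in $[-1,1]$ is within $2^{-r}$ of a sum $\sum_{l=1}^r\pm2^{-l}$, whose signs can be chosen greedily. So every vector $u$ with $\|u\|\le1$ has an expansion $\hat u$ in this frame with coefficients $\pm1$ and
\begin{equation}\label{eq:round}
\|u-\hat u\|\le\sqrt k\,2^{-r}.
\end{equation}
For $0<\eta\le1/10$ we set
\begin{equation}\label{eq:param}
N=\big\lceil2k\eta^{-2}\log(k/\eta)\log^2(1/\eta)\big\rceil,\qquad r=\big\lceil\log_2(k^{3/2}/\eta)\big\rceil .
\end{equation}

\begin{algorithm}[ht]
\caption{Sampled Frame Quantization}\label{alg}
\begin{algorithmic}
\Require Consecutive blocks of total size at most $1$, and $0<\eta\le1/10$.
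\State 1. Split the blocks at level $\eta^2$ into runs $G_1,\dots,G_J$, of total sizes $\tau_1,\dots,\tau_J$.
\For{$a=1,\dots,J$}
\State 2. Set $N_a=\lceil N(\tau_a+\eta^2)\rceil$ and $t_a=N_a/N$.
\State 3. Draw $N_a$ independent pairs $(u_j,v_j)$ as in Lemma \ref{lem:neuron}, with $G=G_a$ and $t=t_a$. Set
\[
\widetilde F_a(z)=\frac{2k}N\sum_{j}v_j\,\sigma(\ip{u_j}z).
\]
\State 4. Replace $u_j,v_j$ by $\hat u_j,\hat v_j$ to obtain $\widehat F_a$.
\EndFor
\Ensure The blocks $z\mapsto z+\widehat F_a(z)$, $a=1,\dots,J$. Store $2rk$ signs for each neuron.
\end{algorithmic}
\end{algorithm}

To quantize a whole network, we divide it into \textit{segments}. The first block and the last block are segments of their own, and the other blocks are split at level $1$. A segment with several blocks is replaced by the output of Algorithm \ref{alg}, with $\rho$ applied after each new block.

For a segment consisting of one block $f_i$, let $\nu=\max\{1,\lceil\gamma_i\rceil\}$ and apply Algorithm \ref{alg} to $f_i/\nu$. The output is a single map $\widehat F$. We replace $f_i$ by $\nu\widehat F$, that is, we repeat each neuron $\nu$ times. For segments with several blocks we put $\nu=1$.

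The resulting residual network is denoted by $g_Q$. Given the spectral norms of the weight matrices, its construction requires only the norms of the neurons, sampling and rounding.

\section{Error Estimates}

The sampling errors of individual blocks are not small compared with the blocks themselves, so we must use cancellation between blocks. The first lemma shows that this cancellation survives the map $\rho$. For a sequence $\zeta=(\zeta_1,\dots,\zeta_n)$ in $\R^k$, define
\[
\|\zeta\|_*=\Big(\sum_{j=1}^k\max_{i\le n}\,\ip{\zeta_1+\dots+\zeta_i}{e_j}^2\Big)^{1/2}.
\]
Note that $\|\zeta\|_*\le\sum_i\|\zeta_i\|$.

\begin{lemma}\label{lem:stable}
Let $f_1,\dots,f_n:\R^k\to\R^k$ have Lipschitz constants $\gamma_i$ with sum at most $\Gamma$. Let $z_0=z_0'$ and
\[
z_i=\rho\big(z_{i-1}+f_i(z_{i-1})\big),\qquad z_i'=\rho\big(z_{i-1}'+f_i(z_{i-1}')+\zeta_i\big).
\]
Then $\|z_n-z_n'\|\le2e^{2\Gamma}\|\zeta\|_*$.
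\end{lemma}

\begin{proof}
Write $z_i=\rho(z_{i-1}+d_i)$ and $S_i=d_1+\dots+d_i$, and define $S_i'$ in the same way. If $\rho$ is the identity, then $z_i=z_0+S_i$. If $\rho=\sigma$, induction gives Lindley's formula \cite{Lindley}: in each coordinate,
\begin{equation}\label{eq:lindley}
z_i=\max\{z_0+S_i,\ S_i-S_1,\ \dots,\ S_i-S_i\}.
\end{equation}
In both cases $|z_i-z_i'|\le2\max_{l\le i}|S_l-S_l'|$ in each coordinate. Therefore
\[
\|z_i-z_i'\|\le2\|\zeta\|_*+2\sum_{l\le i}\gamma_l\|z_{l-1}-z_{l-1}'\|.
\]
By induction, $\|z_i-z_i'\|\le2\|\zeta\|_*\prod_{l\le i}(1+2\gamma_l)$.
\end{proof}

\subsection{A Single Segment}

\begin{proposition}\label{prop:segment}
Let $\Phi$ be a composition of blocks of total size at most $1$, each followed by $\rho$. Let $\widehat\Phi$ be the corresponding composition of the blocks produced by Algorithm \ref{alg}, with or without step 4. Then $\widehat\Phi$ has at most $3\eta^{-2}$ blocks and $5N$ neurons. There is a random variable $Z\ge0$ with $\E Z\le C\eta$ such that, with probability at least $1-\eta$,
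\[
\|\Phi(y)-\widehat\Phi(y)\|\le Z\|y\|\qquad\text{for all }y\in D.
\]
\end{proposition}

\begin{proof}
We have $J\le1+2\eta^{-2}\le3\eta^{-2}\le N$. Hence $\sum_at_a\le1+J\eta^2+J/N\le5$, which gives the counts. By homogeneity it suffices to consider inputs $y_0\in D$ with $\|y_0\|\le1$.

\smallskip\noindent\textit{Step 1: merging.}
Let $F_a=\sum_{i\in G_a}f_i$ and $y_a=\rho(y_{a-1}+F_a(y_{a-1}))$. Since $\rho$ is $1$-Lipschitz and fixes $0$ and $y_{a-1}$,
\begin{equation}\label{eq:path}
\|y_a\|\le e,\qquad\|y_a-y_{a-1}\|\le e\,\tau_a\le e\,t_a .
\end{equation}
We regard this sequence as a perturbation of the original recursion. If $i\in G_a$ is not the last index of $G_a$, put $\zeta_i=-f_i(y_{a-1})$. If it is the last index, put $\zeta_i=F_a(y_{a-1})-f_i(y_{a-1})$. The perturbed recursion stays at $y_{a-1}$ during $G_a$ and moves to $y_a$ at its last index.

The partial sums of $\zeta$ vanish at the end of each run. Inside $G_a$ they are bounded, coordinate by coordinate, by the vector $\sum_{i\in G_a}|f_i(y_{a-1})|$, whose norm is at most $e\tau_a$. Only runs with several blocks contribute, and these have $\tau_a\le\eta^2$. Thus $\|\zeta\|_*^2\le e^2\eta^2\sum_a\tau_a\le e^2\eta^2$, and Lemma \ref{lem:stable} gives
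\begin{equation}\label{eq:merge}
\|\Phi(y_0)-y_J\|\le C\eta .
\end{equation}

\smallskip\noindent\textit{Step 2: Lipschitz bounds for the sampled blocks.}
Apply (F3) with $\mu=N_a/(2k)$ to the vectors $u_j$ drawn for $G_a$, and also to the vectors $v_j$. Since $N_a\ge2k\log(k/\eta)$, all $2J$ bounds hold outside an event of probability at most $2Jk(\eta/k)^4\le\eta$. When they hold, $\widetilde F_a$ is Lipschitz with constant $(2k/N)(3N_a/k)=6t_a$.

Let $\widetilde\Phi$ be the composition built from the $\widetilde F_a$, and now put $\zeta_a=(F_a-\widetilde F_a)(y_{a-1})$. Lemma \ref{lem:stable}, applied to the maps $\widetilde F_a$, gives
\begin{equation}\label{eq:sample}
\|y_J-\widetilde\Phi(y_0)\|\le C\|\zeta\|_* .
\end{equation}

\smallskip\noindent\textit{Step 3: the sampling error.}
We encode a whole trajectory as one bounded vector, so that Theorem \ref{thm:sampling} can treat many blocks at once. Put
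\[
\xi(y_0)=\Big(y_0,\frac{y_1-y_0}{\sqrt{t_1}},\dots,\frac{y_J-y_{J-1}}{\sqrt{t_J}}\Big)\in\R^{k(J+1)}.
\]
This vector does not depend on the sample, and $\|\xi(y_0)\|^2\le1+5e^2$ by \eqref{eq:path}. For a pair $(u_j,v_j)$ drawn for $G_a$, put
\[
\bar u_j=(u_j,\sqrt{t_1}\,u_j,\dots,\sqrt{t_{a-1}}\,u_j,0,\dots,0).
\]
Then $\|\bar u_j\|^2\le6$ and $\ip{\bar u_j}{\xi(y_0)}=\ip{u_j}{y_{a-1}}$. For $\|w\|\le1$, define
\[
X_j(w,y_0)=\ip{v_j}w+\sigma\big(\ip{\bar u_j}{\xi(y_0)}\big).
\]
The functions $X_j/21$ have the form required by Theorem \ref{thm:sampling}, with $a_j=(0,\bar u_j)/3$, $b_j=(v_j,0)/3$ and $x=(w,\xi(y_0))/7$.

Let $I\subset\{1,\dots,J\}$ be an interval, and put $t_I=\sum_{a\in I}t_a$ and $\zeta_I=\sum_{a\in I}\zeta_a$. Sum over the pairs drawn for the runs in $I$. By \eqref{eq:neuron} and \eqref{eq:path},
\[
\sum_j\E X_j(w,y_0)^2\le Nt_I\cdot\frac{2(1+e^2)}{2k}\le\frac{9Nt_I}k .
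\]
Moreover, $4\ip{v_j}w\,\sigma(\ip{u_j}{y_{a-1}})=X_j(w,y_0)^2-X_j(-w,y_0)^2$, and $\E\widetilde F_a=F_a$. Taking the supremum over $w$ and applying Theorem \ref{thm:sampling}, we obtain
\begin{equation}\label{eq:interval}
\E\sup_{y_0}\|\zeta_I\|^2\le C\Big(\frac{kLt_I}N+\frac{k^2L^2}{N^2}\Big),\qquad L=\log(10N)\le C\log(k/\eta).
\end{equation}

We finish with the Rademacher--Menshov decomposition. Let $\mathcal D_l$ be the family of dyadic intervals of length $2^l$ in $\{1,\dots,J\}$. Each initial interval is a disjoint union of dyadic intervals, at most one of each length. Applying this in each coordinate and using the triangle inequality gives
\[
\|\zeta\|_*\le\sum_{0\le l\le\log_2J}\Big(\sum_{I\in\mathcal D_l}\|\zeta_I\|^2\Big)^{1/2}.
\]
By \eqref{eq:param} we have $JkL/N\le C$. So the sum of \eqref{eq:interval} over $I\in\mathcal D_l$ is at most $CkL/N$, and
\begin{equation}\label{eq:star}
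\E\sup_{y_0}\|\zeta\|_*\le C\log(1/\eta)\sqrt{kL/N}\le C\eta .
\end{equation}

\smallskip\noindent\textit{Step 4: rounding.}
By \eqref{eq:round}, each $u_j$ and $v_j$ moves by at most $\eta/k$. Hence
\[
\|\widehat F_a(z)-\widetilde F_a(z)\|\le\frac{2k}N\,N_a\,\frac{3\eta}k\|z\|=6\eta\,t_a\|z\|.
\]
On the event of Step 2 this gives $\|\widehat F_a(z)\|\le12t_a\|z\|$, so the trajectory of $\widehat\Phi$ stays bounded by an absolute constant. Lemma \ref{lem:stable} then gives $\|\widetilde\Phi(y_0)-\widehat\Phi(y_0)\|\le C\eta$.

Combining this with \eqref{eq:merge}, \eqref{eq:sample} and \eqref{eq:star}, we may take $Z=C(\eta+\sup_{y_0}\|\zeta\|_*)$.
\end{proof}

\subsection{Networks of Arbitrary Depth}

\begin{theorem}\label{thm:main}
There is an absolute constant $c_0>0$ with the following property. Let $g$ be a residual network on $\R^k$, of any depth and any hidden widths. Let $\Lambda,K\ge1$ be such that $\sum_i\gamma_i\le\Lambda$ and every composition $h_j\circ\cdots\circ h_i$ is $K$-Lipschitz. Given $0<\varepsilon\le1/2$, construct $g_Q$ with $\eta=c_0\varepsilon/(K^2\Lambda)$. Then, with probability at least $3/4$,
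\[
\|g(x)-g_Q(x)\|\le\varepsilon\|x\|\qquad\text{for all }x\in\R^k .
\]
The network $g_Q$ has at most $CK^4\Lambda^3\varepsilon^{-2}$ blocks and at most
\[
C\,K^4\Lambda^3\,\frac k{\varepsilon^2}\,\log\frac k\eta\,\log^2\frac1\eta
\]
neurons, each stored in at most $Ck\log(k/\eta)$ bits. The error estimate also holds if step 4 of Algorithm \ref{alg} is omitted.
\end{theorem}

\begin{proof}
There are at most $2\Lambda+3\le5\Lambda$ segments, and their multiplicities satisfy $\sum_s\nu_s\le6\Lambda$. The counts follow from Proposition \ref{prop:segment} and \eqref{eq:param}.

Let $\Phi_s$ be the composition of the maps $h_i$ in segment $s$, and let $\widehat\Phi_s$ be its replacement. Outside an event of probability $\eta$, Proposition \ref{prop:segment} gives
\[
\|\Phi_s(y)-\widehat\Phi_s(y)\|\le\nu_sZ_s\|y\|,\qquad\E Z_s\le C\eta.
\]
For a segment with one block, we apply the proposition with $\rho$ equal to the identity, so this bound holds for all $y$. A segment with several blocks is not the first one, so it only receives inputs from $D$.

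If $c_0$ is small, a union bound and Markov's inequality show that, with probability at least $3/4$, all these estimates hold and $\sum_s\nu_sZ_s\le\varepsilon/(2K^2)$.

Let $y_s$ and $\hat y_s$ be the states of $g$ and $g_Q$ after segment $s$. Replacing one segment at a time gives
\[
\|y_s-\hat y_s\|\le K\sum_{s'\le s}\nu_{s'}Z_{s'}\|\hat y_{s'-1}\|.
\]
Since $\|y_s\|\le K\|x\|$, induction on $s$ gives $\|y_s-\hat y_s\|\le\varepsilon\|x\|$ and $\|\hat y_s\|\le2K\|x\|$.
\end{proof}

One may always take $K=e^\Lambda$, but the theorem only needs the actual Lipschitz constants. For $g\in\mathcal R_{n,k}$ we take $\Lambda=1$ and $K=e$. Evaluating $g_Q$ then costs $O(k^2\varepsilon^{-2}\log^3(k/\varepsilon))$ arithmetic operations, compared with order $nk^2$ for $g$. This answers the question of \cite{CN} on inference time for sufficiently deep networks in this class.

\subsection{Networks with 1-Bit Weights}

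The network $g_Q$ is one-bit in the sense of \cite{CN}: its stored coefficients are signs, and each weight vector is synthesized from them by a frame. When $\rho$ is the identity, the frame can be removed from the blocks altogether.

\begin{theorem}\label{thm:onebit}
Let $0<\varepsilon\le1/2$ and $\ell=\log(2k/\varepsilon)$. There are a number $\alpha>0$ and a random tight frame for $\R^k$, with analysis matrix $\Psi\in\R^{k'\times k}$ and $k'\le Ck\ell$, that have the following property. For every residual network $g$ on $\R^k$ with $\rho$ the identity and $\sum_i\gamma_i\le1$, a data-free randomized construction gives a residual network $\hat g$ on $\R^{k'}$ such that:
\begin{enumerate}
\item every entry of every weight matrix of $\hat g$ is $\alpha$ or $-\alpha$;
\item $\hat g$ has at most $Ck^2\varepsilon^{-2}\ell^{15}$ weights;
\item with probability at least $1/2$, $\|g(x)-\Psi^\dagger\hat g(\Psi x)\|\le\varepsilon\|x\|$ for all $x$.
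\end{enumerate}
Here $\Psi^\dagger=(\Psi^T\Psi)^{-1}\Psi^T$ is synthesis with the canonical dual frame.
\end{theorem}

\begin{proof}
We first construct a very wide network whose neurons are multiples of sign vectors, and then sample it.

Let $\delta=c\varepsilon/k$ with $c$ small, and let $\mu=(2\log(4k/\delta)/k)^{1/2}$. Let $m\ge1$ be the least integer with $\mu\sqrt k\,2^{-m}\le\delta$, so that $m\le C\ell$. Let $H$ be a Haar orthogonal matrix. Form $\Psi$ by stacking four copies of $2^{-l}H/4$ for each $l=0,\dots,m-1$. Then $k'=4mk$, and $\Psi^T\Psi$ is a multiple of the identity, with a factor in $[1/4,1/3]$.

Discard the blocks with $\gamma_i=0$. For each remaining block, take the random pair $(u,v)$ of Lemma \ref{lem:neuron} with $t=\gamma_i$. Replace it by $(0,0)$ whenever $Hu$ or $Hv$ has an entry larger than $\mu$ in absolute value. Let $\pi_i$ be the probability of this replacement, given $H$. By (F4), $\E\pi_i\le\delta$. So $\sum_i\gamma_i\pi_i\le4\delta$ with probability at least $3/4$, and we fix such an $H$. The second-moment bounds in \eqref{eq:neuron} remain valid.

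We encode $u$ by a vector $u'\in\{\pm\mu\}^{k'}$, treating the coordinates of $Hu$ independently. Start from $s_0=(Hu)_j/\mu\in[-1,1]$. Round $s_l$ randomly and without bias to an adjacent point $\hat s_l$ of $\{0,\pm\frac12,\pm1\}$. Choose four signs uniformly among those with average $\hat s_l$, and put $s_{l+1}=2(s_l-\hat s_l)\in[-1,1]$. These signs, multiplied by $\mu$, are the $j$th entries of $u'$ in the four copies at level $l$. Since $s_0=\sum_{l<m}2^{-l}\hat s_l+2^{-m}s_m$, we have
\begin{equation}\label{eq:read}
\|\Psi^Tu'-u\|\le\delta .
\end{equation}
Given $u$, the mean of $u'$ is $Hu$ on each copy at level $0$ and is zero elsewhere. Its covariance is block diagonal, with norm at most $4m\mu^2$.

Given $(u,v)$, and independently of $u'$, let $v'\in\{\pm\mu\}^{k'}$ have independent entries and mean $\Psi v$. Using \eqref{eq:neuron} and $\mu^2\ge2/k$, we get
\[
\|\E u'u'^T\|\le5m\mu^2,\qquad\|\E v'v'^T\|\le5m\mu^2 .
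\]

Let $g'$ be the network on $\R^{k'}$ with $f_i'(z')=2k\gamma_i\,\E[v'\sigma(\ip{u'}{z'})]$. If $(u',v')$ takes a given value with probability $p$, we give block $i$ the neuron $\sqrt{2k\gamma_ip}\,(u',v')$. Then \eqref{eq:size} holds with size $P\gamma_i$, where $P=10km\mu^2\le C\ell^2$.

Write $z'=\Psi z+w$ with $w$ orthogonal to the range of $\Psi$. Since $v'$ has conditional mean $\Psi v$, block $i$ leaves $w$ unchanged and adds to $z$ the vector
\[
\phi_i(z,w)=2k\gamma_i\,\E\big[v\,\sigma\big(\ip{\Psi^Tu'}z+\ip{u'}w\big)\big].
\]
For every scalar random variable $Y$, \eqref{eq:neuron} gives $\|\E[vY]\|\le(\E Y^2/2k)^{1/2}$. Together with \eqref{eq:read}, this shows that $\phi_i$ is $2\gamma_i$-Lipschitz in $z$ and $\sqrt P\gamma_i$-Lipschitz in $w$. So every composition of consecutive blocks of $g'$ is $C\sqrt P$-Lipschitz.

Also, $\|\phi_i(z,0)-f_i(z)\|\le2k\gamma_i(\delta+\pi_i)\|z\|$. By Lemma \ref{lem:stable},
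\[
\|\Psi^\dagger g'(\Psi x)-g(x)\|\le Ck\delta\|x\|\le\tfrac\varepsilon2\|x\| .
\]

Apply Theorem \ref{thm:main} to $g'$, without step 4, with $\Lambda=P$, $K=C\sqrt P$ and accuracy $\varepsilon/2$. This only requires samples of $(u',v')$, so $g'$ is never written down. Delete the zero neurons and call the result $\hat g$. Since $\|\Psi^\dagger\|\|\Psi\|=1$, assertion 3 follows.

The network $\hat g$ has at most $CP^5k'\varepsilon^{-2}\ell^3$ neurons, each with $2k'$ weights. This proves assertion 2. Each nonzero sampled pair has entries $\pm(2k')^{-1/2}$. Dividing the factor $2k'/N$ equally between the two matrices of a block gives assertion 1 with $\alpha=N^{-1/2}$.
\end{proof}

\section{Optimality}\label{sec:lower}

\begin{theorem}\label{thm:rate}
For either choice of $\rho$, all $n,k\ge1$ and $0<\varepsilon\le1/2$,
\[
B(n,k,\varepsilon)\le Ck^2\min\big\{n\log(k/\varepsilon),\ \varepsilon^{-2}\log^2(k/\varepsilon)\log^2(1/\varepsilon)\big\}.
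\]
For every $A\ge1$ there are $c_A,k_A>0$ such that, if $k\ge k_A$, $\varepsilon\le c_A$ and $\min\{n,\varepsilon^{-2}\}\le k^A$, then
\[
B(n,k,\varepsilon)\ge c_A\,k^2\,n\log\Big(1+\frac1{n\varepsilon^2}\Big).
\]
\end{theorem}

\begin{proof}
The second term of the upper bound follows from Theorem \ref{thm:main}, with the number of neurons in each block stored in unary. For the first term, round each weight, which lies in $[-n^{-1/2},n^{-1/2}]$, to $r\ge\log_2k$ binary digits. Then $f_i(z)$ changes by at most $3k2^{-r}\|z\|/n$. By Lemma \ref{lem:stable}, $r=O(\log(k/\varepsilon))$ suffices.

For the lower bound we construct many networks at mutual distance greater than $2\varepsilon$. Let $d=\lfloor k/3\rfloor$. An integer $1\le n_0\le\min\{n,k^A\}$ and a number $0<\delta\le1/6$ will be chosen at the end.

\smallskip\noindent\textit{Step 1: well-conditioned features.}
By (F4) and a union bound, for large $k$ there are orthogonal $d\times d$ matrices $O_1,\dots,O_{n_0}$ whose $n_0d$ rows have pairwise inner products at most $d^{-1/3}$ in absolute value. Let $\omega$ be a standard Gaussian vector in $\R^d$. For unit vectors $u,u'$, the Hermite expansion gives
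\[
\E\,\sigma(\ip u\omega)\sigma(\ip{u'}\omega)=\sum_{s\ge0}b_s^2\ip u{u'}^s,
\]
where the $b_s$ are the normalized Hermite coefficients of $\sigma$. Two integrations by parts show that $b_s\ne0$ for even $s\ge2$.

Fix an even $s>3(A+1)$ and put $b=|b_s|\le1$. All entrywise powers of the Gram matrix of the rows are positive semidefinite. In the $s$th power, the off-diagonal entries of each row have absolute sum at most $n_0d^{1-s/3}\le1/2$ for large $k$. So the Gram matrix in $L^2$ of the $n_0d$ coordinates of the vectors $\sigma(O_l\omega)$ has least eigenvalue at least $b^2/2$.

\smallskip\noindent\textit{Step 2: the networks.}
Write the state as $(x',x'',y)\in(\R^d)^3$, ignoring any remaining coordinates. Put
\[
\kappa_0=\min\{b/120,\ 1/(\sqrt2C_1)\},\qquad\kappa=\kappa_0\delta,\qquad m=\lfloor n/n_0\rfloor.
\]
Let $S=(S_1,\dots,S_{n_0})$ be a list of $d\times d$ matrices with entries in $[-1,1]$. For each $l$ in turn, the network $g_S$ has $m$ equal blocks that add
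\[
\frac\kappa{n\sqrt d}\,S_l\,\sigma\big(O_l(x'-x'')\big)
\]
to $y$. Its remaining blocks are zero. If $\|S_l\|\le C_1\sqrt d$ for all $l$, then $g_S\in\mathcal R_{n,k}$.

Use the input $x=(\sigma(\omega),\sigma(-\omega),\mathbf 1)$, for which $\E\|x\|^2=2d$. The first two parts of the state never change. The third part of the output is $\mathbf 1+Y_S+R_S$, where
\[
Y_S=\frac{m\kappa}{n\sqrt d}\sum_{l=1}^{n_0}S_l\,\sigma(O_l\omega)
\]
and $R_S$ is the correction caused by $\rho$. Let $M_j$ be the largest absolute value of the $j$th coordinate of a partial sum of $Y_S$. If $\rho$ is the identity, then $R_S=0$. Otherwise \eqref{eq:lindley} gives $0\le(R_S)_j\le\max\{M_j-1,0\}\le M_j^2$.

Choose the entries of $S$ independently and uniformly in $[-1,1]$. Given $\omega$, each coordinate of $Y_S$ is a sum of independent centered uniform variables, with total variance at most $\kappa^2\|\omega\|^2/(n_0d)$. Its fourth moment is at most three times the square of its variance. Doob's inequality and $\E\|\omega\|^4\le3d^2$ give $\E M_j^4\le30\kappa^4/n_0^2$. By Markov's inequality and (F5), for large $k$, at least half of the cube of lists $S$ satisfies
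\begin{equation}\label{eq:good}
g_S\in\mathcal R_{n,k},\qquad\E_\omega\|R_S\|^2\le120\,d\kappa^4/n_0^2 .
\end{equation}

\smallskip\noindent\textit{Step 3: packing.}
The cube has dimension $p=n_0d^2$ and volume $2^p$. A Euclidean ball of radius $\delta\sqrt p$ has volume at most $(\delta\sqrt{2\pi e})^p$. So there are at least $\frac12(3\delta)^{-p}$ lists that satisfy \eqref{eq:good} and have pairwise Euclidean distances at least $\delta\sqrt p$. For two of them, Step 1 and $m\ge n/(2n_0)$ give
\[
\E_\omega\|Y_S-Y_{S'}\|^2\ge\frac{b^2}2\cdot\frac{\kappa^2}{4n_0^2d}\cdot\delta^2p=\frac{b^2\kappa^2\delta^2d}{8n_0}.
\]
By \eqref{eq:good} and $\kappa\le b\delta/120$,
\[
\big(\E_\omega\|g_S(x)-g_{S'}(x)\|^2\big)^{1/2}\ge\sqrt d\,\Big(\frac{b\kappa\delta}{\sqrt{8n_0}}-\frac{22\kappa^2}{n_0}\Big)\ge\frac{b\kappa\delta\sqrt d}{6\sqrt{n_0}} .
\]
Since the networks are homogeneous and $\E\|x\|^2=2d$, their uniform distance on the unit ball is at least $b\kappa_0\delta^2/(9\sqrt{n_0})$.

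Put $c_1=b\kappa_0/20$, assume $\varepsilon\le c_1/36$, and choose
\[
n_0=\min\big\{n,\lfloor(c_1/(36\varepsilon))^2\rfloor\big\},\qquad\delta=\big(\varepsilon\sqrt{n_0}/c_1\big)^{1/2}\le1/6 .
\]
The distances then exceed $2\varepsilon$, so
\[
B(n,k,\varepsilon)\ge n_0d^2\log_2\frac1{3\delta}-1,\qquad\text{where }\log_2\frac1{3\delta}\ge1.
\]
If $n_0<n$, then $n_0$ is at least a constant multiple of $\varepsilon^{-2}$, and $\varepsilon^{-2}\ge n\log(1+1/(n\varepsilon^2))$. If $n_0=n$, then $1/(n\varepsilon^2)=c_1^{-2}\delta^{-4}$, so $\log(1+1/(n\varepsilon^2))$ is at most a constant multiple of $\log(1/(3\delta))$. The constants depend only on $A$, and the lower bound follows in both cases.
\end{proof}

A network in $\mathcal R_{n,k}$ has $2nk^2$ weights. For $n\le k^A$ and large $k$, Theorem \ref{thm:rate} therefore shows that the best uniform error achievable with one bit per weight lies between $c_A'n^{-1/2}$ and $Cn^{-1/2}\log^2(kn)$, for some $c_A'>0$.

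\section{Conclusions and Future Work}

For residual networks whose block sizes have a bounded sum, the number of bits needed for uniform error $\varepsilon$ is at most about $k^2/\varepsilon^2$, whatever the depth. In high dimension this is optimal up to logarithms. It is attained without data, and the quantized network is correspondingly cheap to evaluate. The result is asymptotic: we have not optimized the constants, and the gain over rounding each weight appears only when $n$ exceeds $\varepsilon^{-2}$ by logarithmic factors. We leave three questions open.

\begin{enumerate}
\item Can the logarithms be removed? In particular, do $O(k/\varepsilon^2)$ neurons suffice, as they do for the sparsification of frames \cite{BSS}?
\item What is the optimal dependence on $\Lambda$ and $K$ in Theorem \ref{thm:main}? For blocks of size $n^{-1/2}$ our bound gives no saving.
\item Our results do not determine the optimal rate for general feed-forward networks. If all their weight matrices have norm at most $1$, must the number of bits per weight grow with the depth?
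\end{enumerate}

\end{document}
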